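# Optimal Decay Rates of Observer-Predictor Feedback for Reaction-Diffusion PDEs with Delayed Boundary Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 1-D reaction-diffusion PDE with eigenvalues $\mu_1>\mu_2>\cdots$ is controlled at one end and measured, with delay $h$, at the other. We ask which decay rates can be reached by a linear observer of order $N$ and a predictor whose integral kernel, acting on the inputs of the last $T\geq h$ time units, is free. For every delay, the usual modal observer reaches every rate below $-(\mu_1+\mu_{N+1})/2$. Hence the order needed for a given rate is bounded independently of $h$. For $T\leq 2h$, no controller of this form does better if the coefficients are constant, if $N$ is one or large, or if $2h-T$ is large. For $T>2h$, a first-order filter reaches every rate.

**Keywords:** Reaction-diffusion PDEs, delayed measurement, predictor feedback, observer order, optimal decay rate.

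## 1. Introduction

A long delay can destabilize a feedback loop. The standard remedy is a predictor, which adds a weighted integral of past inputs to the control law (Artstein, 1982; Manitius & Olbrot, 1979). Predictors were carried over to reaction-diffusion PDEs first for state feedback (Krstic, 2009; Prieur & Trélat, 2017). They were then coupled with the finite-dimensional observers of Katz and Fridman (2020) to handle input delays (Katz & Fridman, 2021; Lhachemi & Prieur, 2021a). Lhachemi and Prieur (2021b) treated a delayed boundary measurement: for any delay $h$ and any decay rate, an observer of the first $N$ modes and an Artstein predictor succeed once $N$ is large enough.

These results give no formula for $N$, and the orders found can grow quickly with the delay. In the example of Katz and Fridman (2021), the certified $N$ rises from 7 to 88 as the delay goes from 0.5 to 2.8. With fixed gains and an unstable plant, some growth is unavoidable (Remark 1). Even without delay, the recent reduced-order design of Natarajan and Paunonen (2026) is guaranteed only for sufficiently large orders.

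The Artstein kernel, however, is computed from finitely many modes and ignores the others. We ask what $N$ observer states can achieve when the kernel is free. Let $T\geq h$ be the length of the stored input history, let $\mu_n$ be the open-loop eigenvalues, and set
$$\delta_N=-\frac{\mu_1+\mu_{N+1}}{2}.$$
We prove the following.

- For every $h$, the observer of Lhachemi and Prieur (2021b) reaches every rate below $\delta_N$ in $H^1$ norm, with the same memory $T=h$ (Theorem 3.1).
- If $T\leq 2h$, the rates reachable by linear observers of order $N$ are bounded. Their supremum is exactly $\delta_N$ if the coefficients are constant, if $N$ is one or large, or if $2h-T$ is large (Corollary 3.3). Here "large" depends only on the PDE. Some such condition is needed (Remark 2).
- If $T>2h$, order one suffices for every rate (Theorem 4.2).

The order $N$ counts observer states only. The kernels depend on $h$ and on the whole plant, and they may be very large. We claim no robustness margin.

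Several ingredients have antecedents. Delays are used as approximate derivatives by Niculescu and Michiels (2004) and Karafyllis (2008). For finite-dimensional plants, necessary conditions for stabilization with multiple delays are given by Kharitonov et al. (2005), and root optimization under one affine constraint is solved by Blondel et al. (2012). Our upper bound exploits a constraint of this kind, together with the classical Hermite-Biehler factorization (Levin, 1964). The construction for $T>2h$ uses the moment method of Fattorini and Russell (1974) and a zero-free Laplace transform of the type studied by Pólya (1918).

Section 2 sets up the problem. Sections 3 and 4 treat the cases $T\leq 2h$ and $T>2h$. Section 5 gives examples, Section 6 adds an input delay, and Section 7 concludes.

## 2. Definitions and problem setting

### 2.1. Definitions and properties

#### 2.1.1. Notation

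We write $\mathbb C_+=\{\operatorname{Re}s\geq0\}$ and denote Laplace transforms by a hat. The letters $c,C$ stand for positive constants that may change between lines.

For $\tau>0$, let $\mathcal W_\tau$ be the space of functions
$$F(s)=F(\infty)+\int_0^\tau f(t)e^{-st}\,dt$$
with $F(\infty)\in\mathbb R$ and real $f\in L^1(0,\tau)$. We have $\mathcal W_\tau\mathcal W_{\tau'}\subset\mathcal W_{\tau+\tau'}$. For $F\in\mathcal W_\tau$ and $\sigma\in\mathbb R$,
$$\frac{F(s)-F(\sigma)}{s-\sigma}=-\int_0^\tau\Big(\int_t^\tau f(t')e^{-\sigma(t'-t)}dt'\Big)e^{-st}dt\ \in\ \mathcal W_\tau. \tag{1}$$
We often use $m(s)=(1-e^{-s})/s\in\mathcal W_1$.

#### 2.1.2. Properties of Sturm-Liouville operators

Fix $\theta_1,\theta_2\in[0,\pi/2]$, a positive $p\in\mathcal C^2([0,1])$, and $q\in\mathcal C^0([0,1])$. Set
$$\mathcal B_1f=\cos\theta_1\,f(0)-\sin\theta_1\,f'(0),\qquad \mathcal B_2f=\cos\theta_2\,f(1)+\sin\theta_2\,f'(1).$$
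The operator $\mathcal Af=(pf')'-qf$, with domain $\{f\in H^2(0,1):\mathcal B_1f=\mathcal B_2f=0\}$, is self-adjoint in $L^2(0,1)$. It has simple eigenvalues $\mu_1>\mu_2>\cdots$ and unit eigenfunctions $\phi_n$. The classical asymptotics (Levitan & Sargsjan, 1991) give $\phi_n=O(1)$, $\phi_n'=O(n)$, and
$$\mu_n=-\frac{\pi^2}{\ell^2}(n-\iota)^2+O(1),\qquad \ell=\int_0^1p^{-1/2}, \tag{2}$$
for some $\iota\in\{0,\frac12,1\}$.

### 2.2. Problem setting and spectral reduction

#### 2.2.1. Problem setting

The plant is that of Lhachemi and Prieur (2021b):
$$z_t=(pz_x)_x-qz,\qquad \mathcal B_1z(t,\cdot)=0,\qquad \mathcal B_2z(t,\cdot)=u(t),\qquad y(t)=\mathcal Cz(t-h,\cdot). \tag{3}$$
Here $h>0$, and either $\mathcal Cf=f(0)$ with $\theta_1>0$, or $\mathcal Cf=f'(0)$ with $\theta_1<\pi/2$. For $t<h$ we set $y(t)=y_0(t-h)$.

A *controller of order $N\geq1$ and memory $T\geq h$* is a system
$$\begin{aligned}\dot\xi(t)&=A\xi(t)+\int_{[0,T]}u(t-\tau)\,B(d\tau)+Ly(t),\\ u(t)&=K\xi(t)+\int_0^T\kappa(\tau)u(t-\tau)\,d\tau,\end{aligned} \tag{4}$$
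with $\xi(t)\in\mathbb R^N$. The real matrices $A,L,K$, the finite $\mathbb R^N$-valued measure $B$, and the real kernel $\kappa\in\mathcal C^1([0,T])$ are arbitrary. The controller of Lhachemi and Prieur (2021b) has this form with $T=h$.

The initial data are $z_0\in H^1(0,1)$, $\xi_0\in\mathbb R^N$, an input history $u_0\in L^2(-T,0)$, and $y_0\in L^2(-h,0)$. We require $z_0(0)=0$ if $\theta_1=0$, and $z_0(1)=u(0)$ if $\theta_2=0$, where $u(0)$ is given by (4). Well-posedness is checked in the Appendix.

The controller *achieves the rate* $\delta\in\mathbb R$ if there is $C$ such that, for all initial data and all $t\geq0$,
$$\|z(t,\cdot)\|_{H^1}+|\xi(t)|+|u(t)|\leq Ce^{-\delta t}\big(\|z_0\|_{H^1}+|\xi_0|+\|u_0\|_{L^2}+\|y_0\|_{L^2}\big). \tag{5}$$
We denote by $\delta^\star(N,h,T)$ the supremum of the rates achieved by controllers (4).

#### 2.2.2. Spectral reduction

Let $b(x)=-x^2/(\cos\theta_2+2\sin\theta_2)$ and $a=qb-(pb')'$. Then $w=z+bu$ satisfies the homogeneous boundary conditions, $\mathcal Cw=\mathcal Cz$, and
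$$w_t=\mathcal Aw+au+b\dot u. \tag{6}$$
Define
$$b_n=\langle b,\phi_n\rangle,\qquad c_n=\mathcal C\phi_n\neq0,\qquad \beta_n=p(1)\big(\sin\theta_2\,\phi_n(1)-\cos\theta_2\,\phi_n'(1)\big).$$

Let $\psi(\cdot,s)$ solve $(p\psi')'-q\psi=s\psi$ with $\mathcal B_1\psi=0$ and $\mathcal C\psi=1$. Put $\Delta(s)=\mathcal B_2\psi(\cdot,s)$. The transfer function of (3) is $e^{-hs}/\Delta(s)$.

The function $\Delta$ is entire, satisfies $|\Delta(s)|\leq Ce^{C\sqrt{|s|}}$, and vanishes exactly at the $\mu_n$. Green's formula gives $(s-\mu_n)\langle\psi,\phi_n\rangle=\beta_n\Delta(s)$, and $\psi(\cdot,\mu_n)=\phi_n/c_n$. So the zeros are simple, $\beta_n\neq0$, and
$$r_n:=\frac1{\Delta'(\mu_n)}=c_n\beta_n=O(n^2). \tag{7}$$
By Hadamard's theorem, for any real $s_*$ that is not an eigenvalue,
$$\Delta(s)=\Delta(s_*)\prod_{n\geq1}\frac{s-\mu_n}{s_*-\mu_n}. \tag{8}$$
All but finitely many factors have modulus at least one on $\operatorname{Re}s\geq s_*$. Hence $|\Delta(s)|$ grows faster than any power of $|s|$ in every right half-plane.

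With $d(s)=\det(sI-A)$, the characteristic function of the closed loop is
$$\begin{aligned}\chi(s)&=\det\begin{bmatrix}sI-A&-\Delta\hat B-Le^{-hs}\\-K&\Delta(1-\hat\kappa)\end{bmatrix}\\ &=\Delta\big[d(1-\hat\kappa)-K\operatorname{adj}(sI-A)\hat B\big]-e^{-hs}K\operatorname{adj}(sI-A)L.\end{aligned} \tag{9}$$
The ratio $J=\chi/(\Delta d)$ tends to $1$ as $|s|\to\infty$ in every right half-plane. The next lemma is proved in the Appendix.

**Lemma 2.1.**

1. *If the controller achieves the rate $\delta$, then $\chi$ has no zero in $\operatorname{Re}s>-\delta$.*
2. *If $\chi$ has no zero in $\operatorname{Re}s\geq-\delta$, then the controller achieves the rate $\delta$.*
3. *The set of $\kappa\in L^1(0,T)$ for which (9) has no zero in $\operatorname{Re}s\geq-\delta$ is open.*

By the last item, it is enough to construct integrable kernels.

## 3. Case of a memory at most twice the delay

### 3.1. Control strategy

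Let $N\geq1$ and $\delta<\delta_N$. Increasing $\delta$ if necessary, we assume that $\delta>-\mu_1$ and that $-\delta$ is not an eigenvalue. Let $N_0$ be the number of eigenvalues above $-\delta$. Then $1\leq N_0\leq N$.

We use the observer of Lhachemi and Prieur (2021b): for $1\leq n\leq N$,
$$\dot\xi_n(t)=\mu_n\xi_n(t)+\beta_nu(t-h)-l_n\Big\{\sum_{j=1}^Nc_j\big(\xi_j(t)+b_ju(t-h)\big)-y(t)\Big\}, \tag{10}$$
with $l_n=0$ for $n>N_0$. For some $\tau\in(0,h]$, the control is
$$u(t)=\sum_{n=1}^{N_0}k_n\xi_n(t)+\int_0^\tau\kappa(t')u(t-t')\,dt'. \tag{11}$$

Set $A_0=\operatorname{diag}(\mu_1,\dots,\mu_{N_0})$. Let $B_0,L_0$ be the columns and $C_0,K_0$ the rows with entries $\beta_n,l_n$ and $c_n,k_n$, for $n\leq N_0$. The pair $(A_0,C_0)$ is observable, so the eigenvalues of $A_0-L_0C_0$ can be placed freely.

### 3.2. Model for stability analysis

The part of the plant that the observer neglects is
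$$\mathcal E(s)=\frac1{\Delta(s)}-\sum_{n=1}^Nc_n\Big(\frac{\beta_n}{s-\mu_n}+b_n\Big).$$
By (7), it is holomorphic in $\operatorname{Re}s>\mu_{N+1}$ and bounded in $\operatorname{Re}s\geq-\delta$.

Let $\bar A,\bar B,\bar C$ be the analogues of $A_0,B_0,C_0$ with $N$ modes. Written in the form (4), the observer has $A=\bar A-L\bar C$ and
$$\hat B+\frac{Le^{-hs}}{\Delta}=e^{-hs}\big[(sI-A)(sI-\bar A)^{-1}\bar B+L\mathcal E\big].$$
The matrix $A$ is block upper triangular, with diagonal blocks $A_0-L_0C_0$ and $\operatorname{diag}(\mu_{N_0+1},\dots,\mu_N)$. Therefore
$$J(s)=1-\hat\kappa(s)-e^{-hs}K_0\big[(sI-A_0)^{-1}B_0+R(s)\big], \tag{12}$$
where $R(s)=(sI-A_0+L_0C_0)^{-1}L_0\,\mathcal E(s)$.

### 3.3. Main stability result

**Theorem 3.1.** *Let $N$, $\delta<\delta_N$ and $N_0$ be as in Subsection 3.1. Let the eigenvalues of $A_0-L_0C_0$ have real part less than $-\mu_1-2\delta$. Then, for every $h>0$ and every $\tau\in(0,h]$, there exist $K_0$ and $\kappa\in\mathcal C_c^\infty(0,\tau)$ such that the controller (10)–(11) achieves the rate $\delta$.*

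*Proof.* **Step 1: reduction.** Put $\sigma_n=\mu_n+\delta$. The condition $\delta<\delta_N$ says that $\sigma_{N+1}<-\sigma_1$. With the hypothesis on $L_0$, this shows that $R(s-\delta)$ is holomorphic in $\operatorname{Re}s>-\rho_0$ for some $\rho_0>\sigma_1$. For $n\leq N_0$ define
$$S_n(s)=\frac{e^{-h(s-\sigma_n)}-1}{s-\sigma_n}+\frac{e^{-h(s-\sigma_n)}}{\beta_n}R_n(s-\delta).$$
These functions are holomorphic in $\operatorname{Re}s>-\rho_0$, are bounded in $\mathbb C_+$, and tend to $0$ as $s\to+\infty$. Equation (12) becomes
$$J(s-\delta)=V(s)+\sum_{n\leq N_0}\gamma_n\Big(\frac1{s-\sigma_n}+S_n(s)\Big), \tag{13}$$
with $V(s)=1-\hat\kappa(s-\delta)$ and $\gamma_n=-k_n\beta_ne^{-h\mu_n}$. Any real $\gamma_n$ and any $V\in\mathcal W_\tau$ with $V(\infty)=1$ arise from some $K_0$ and some $\kappa\in L^1(0,\tau)$.

Let
$$\Pi(s)=\prod_{n\leq N_0}\frac{s-\sigma_n}{s+\sigma_n},\qquad \frac1{\Pi(s)}=1+\sum_{n\leq N_0}\frac{\pi_n}{s-\sigma_n},$$
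and let $H$ be $\Pi$ times the right-hand side of (13). The function $(\Delta d)(s-\delta)/\Pi(s)$ is holomorphic and zero-free in $\mathbb C_+$. By Lemma 2.1, it suffices to find $V\in\mathcal W_\tau$ and real $\gamma_n$ with $\inf_{\mathbb C_+}|H|>0$. Indeed, we then have $V(\infty)=\lim_{s\to+\infty}H(s)\neq0$, and we may divide $V$ and the $\gamma_n$ by this number.

**Step 2: an approximate differentiator.** Fix $\eta>0$ with $\sigma_1+5\eta<\rho_0$, and put $\rho=\sigma_1+3\eta$. The disc $U=\{|s+\eta|\leq\rho+\eta\}$ lies in $\operatorname{Re}s>-\rho_0$. For an integer $M\geq1$, let $\varepsilon=\tau/M$ and
$$v(s)=\eta+\frac2\varepsilon\big(1-m(\varepsilon s)\big)\in\mathcal W_\varepsilon.$$

We have $|m|<1$ on $\mathbb C_+\setminus\{0\}$, $m(0)=1$, $m'(0)=-1/2$, and $m(\infty)=0$. So $|1-m(s)|\geq c\min(|s|,1)$ on $\mathbb C_+$, and there
$$\operatorname{Re}v\geq\eta,\qquad |v(s)|\geq2c\min(|s|,1/\varepsilon)-\eta.$$
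Also, $v(s)\to s+\eta$ locally uniformly in $\mathbb C$ as $M\to\infty$. For large $M$ it follows that:

- $v$ is injective on $U$, and $v(U)$ contains a neighbourhood of $\{|\zeta|\leq\rho\}$;
- $|v|>\rho$ on $\mathbb C_+\setminus U$;
- $|v(\sigma_n)|\leq\rho-\eta$ for $n\leq N_0$.

Let $C_S$ bound all the $|S_n|$ on $U\cup\mathbb C_+$; it does not depend on $M$. Let $P_n$ be the Taylor polynomial of degree $M-1$ of $S_n\circ(v|_U)^{-1}$ at $0$. Its $j$-th coefficient is real and has modulus at most $C_S\rho^{-j}$. We claim that
$$|S_n(s)-P_n(v(s))|\leq C_S(M+1)\rho^{-M}|v(s)|^M,\qquad s\in\mathbb C_+. \tag{14}$$
If $|v(s)|\geq\rho$, this follows by bounding each term separately. If $|v(s)|<\rho$, then $s\in U$. The function $S_n\circ(v|_U)^{-1}-P_n$ vanishes to order $M$ at $0$ and is bounded by $C_S(M+1)$ on $|\zeta|\leq\rho$, so the Schwarz lemma gives (14).

**Step 3: the kernel.** Let $F=v^M\in\mathcal W_\tau$, and choose
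$$\gamma_n=\pi_nF(\sigma_n),\qquad V=F+\sum_{n\leq N_0}\pi_n\frac{F(s)-F(\sigma_n)}{s-\sigma_n}-\sum_{n\leq N_0}\gamma_nP_n(v).$$
Then $V\in\mathcal W_\tau$ by (1), and
$$H=F+\Pi\sum_{n\leq N_0}\gamma_n\big(S_n-P_n(v)\big).$$
Since $|\Pi|\leq1$ on $\mathbb C_+$ and $|\gamma_n|\leq|\pi_n|(\rho-\eta)^M$, estimate (14) gives
$$|H-F|\leq C(M+1)(1-\eta/\rho)^M|F|\quad\text{on }\mathbb C_+,$$
with $C$ independent of $M$. For large $M$ we obtain $|H|\geq|F|/2\geq\eta^M/2$. ∎

**Remark 1.** The Artstein predictor is the choice $\tau=h$, $K_0=Ge^{A_0h}$, $\kappa(t)=Ge^{A_0t}B_0$, with $A_0+B_0G$ Hurwitz. Then
$$J=1-G(sI-A_0)^{-1}B_0-e^{-hs}Ge^{A_0h}R.$$
Suppose that $\mu_1>0$ and that $A_0-L_0C_0$ is Hurwitz, and fix $N,G,L_0$. The first entries of $G$ and $L_0$ are nonzero, so $R_1\not\equiv0$. For $s_1=\mu_1+i\omega$ outside a discrete set, there are thus $j_0,j_1\neq0$ with
$$J(s_1+\zeta/h)=j_0-j_1e^{-ih\omega}e^{-\zeta}+o(1)\qquad(h\to\infty),$$
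locally uniformly in $\zeta$. By Rouché's theorem, $\chi$ has a zero within $O(1/h)$ of $s_1$. This loop is therefore unstable for all large $h$.

### 3.4. Optimality

We return to arbitrary controllers (4).

**Theorem 3.2.** *Let $N\geq1$, $h\leq T\leq2h$, and $\alpha=h-T/2$. Assume that*
$$\mu_n+\mu_{N+2-n}\geq\mu_1+\mu_{N+1}\qquad(1\leq n\leq N+1), \tag{15}$$
*or that $\alpha>0$ and*
$$\sum_{n\geq2}|r_n|e^{\alpha\mu_n}<|r_1|e^{\alpha\mu_1}. \tag{16}$$
*Then, for every controller of order at most $N$ and memory $T$, the function $\chi$ has a zero in $\operatorname{Re}s\geq-\delta_N$.*

*Proof.* Suppose that there is no such zero. Put $\sigma_n=\mu_n+\delta_N$, so that $\sigma_{N+1}=-\sigma_1$, and
$$\Omega(s)=e^{Ts/2}\,\frac{\chi(s-\delta_N)}{\chi(-\delta_N)}.$$
This is a real entire function of exponential type, with no zero in $\mathbb C_+$.

**Step 1: all Taylor coefficients of $\Omega$ at $0$ are positive.** Since $|\chi|\to\infty$ in right half-planes, we have $|\Omega(s)|\geq ce^{T\operatorname{Re}s/2}$ on $\mathbb C_+$. Since $h\leq T$, formula (9) gives
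$$|\Omega(-s)|\leq Ce^{T\operatorname{Re}s/2+C\sqrt{|s|}},\qquad s\in\mathbb C_+.$$
So $\Theta(s)=\Omega(-s)/\Omega(s)$ is holomorphic and $O(e^{C\sqrt{|s|}})$ in $\mathbb C_+$. It has modulus one on the imaginary axis. The Phragmén-Lindelöf principle gives $|\Theta|\leq1$.

The zeros $\zeta_k$ of $\Omega$ therefore satisfy the Blaschke condition $\sum|\operatorname{Re}(1/\zeta_k)|<\infty$. They also satisfy $\sum|\zeta_k|^{-2}<\infty$. Grouping conjugate zeros in Hadamard's factorization, we get
$$\Omega(s)=e^{\lambda s}\prod_kp_k(s),\qquad\lambda\in\mathbb R.$$
Each $p_k$ is $1-s/\zeta_k$ or $(1-s/\zeta_k)(1-s/\bar\zeta_k)$, and has positive coefficients because $\operatorname{Re}\zeta_k<0$.

Dividing $\Theta$ by the Blaschke factors $p_k(-s)/p_k(s)$ preserves the bound $1$. In the limit, $|e^{-2\lambda s}|\leq1$ on $\mathbb C_+$, so $\lambda\geq0$. As $\Omega$ is not a polynomial, either $\lambda>0$ or the product is infinite. The claim follows.

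**Step 2: a linear constraint.** Since $\alpha\geq0$, the function $E(s)=e^{\alpha s}\Omega(s)=\sum_kE_ks^k$ also has positive coefficients. By (9),
$$e^{h\mu_n}\chi(\mu_n)=-K\operatorname{adj}(\mu_nI-A)L.$$
So $E$ agrees at all the points $\sigma_n$ with a polynomial of degree at most $N-1$. Its divided difference of order $N$ vanishes:
$$\sum_{n=1}^{N+1}\frac{E(\sigma_n)}{\prod_{j\leq N+1,\,j\neq n}(\sigma_n-\sigma_j)}=0. \tag{17}$$

**Step 3: contradiction under (15).** The left-hand side of (17) equals $\sum_{k\geq0}E_{N+k}\,\omega_k$, where
$$\sum_{k\geq0}\omega_kt^k=\prod_{n=1}^{N+1}\frac1{1-\sigma_nt}.$$
Pair the factor $n$ with the factor $N+2-n$. By (15), each pair of nodes $\sigma>\sigma'$ satisfies $\sigma\geq|\sigma'|$. The product of the two factors then has coefficients $(\sigma^{k+1}-\sigma'^{\,k+1})/(\sigma-\sigma')\geq0$. An unpaired middle node is nonnegative by (15). Hence all $\omega_k\geq0$, and the left-hand side of (17) is at least $E_N>0$.

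**Step 4: contradiction under (16).** Write $\Delta(s)=Q(s)\prod_{j\leq N+1}(s-\mu_j)$. Then (17) is equivalent to
$$\sum_{n=1}^{N+1}r_ne^{\alpha\mu_n}Q(\mu_n)\Omega(\sigma_n)=0.$$
By (8), $|Q|$ is positive and increasing on $[\mu_{N+1},\infty)$. By Step 1 and $|\sigma_n|\leq\sigma_1$, we have $|\Omega(\sigma_n)|\leq\Omega(\sigma_1)$. Hence $|r_1|e^{\alpha\mu_1}\leq\sum_{n=2}^{N+1}|r_n|e^{\alpha\mu_n}$, contrary to (16). ∎

**Corollary 3.3.** *Let $h\leq T\leq2h$ and $N\geq1$. Then $\delta_N\leq\delta^\star(N,h,T)<\infty$. Moreover, there are $N_*$ and $h_*$, depending only on $p,q,\theta_1,\theta_2$, such that*
$$\delta^\star(N,h,T)=-\frac{\mu_1+\mu_{N+1}}2$$
*in each of the following cases:*

- *(a) $p$ and $q$ are constant;*
- *(b) $N=1$ or $N\geq N_*$;*
- *(c) $2h-T\geq h_*$, for instance $T=h\geq h_*$.*

*Proof.* Theorem 3.1 gives the lower bound. By Theorem 3.2 and Lemma 2.1, equality follows from (15) or (16).

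In case (a), $\mu_n=-q-p\nu_n^2$, where $\nu_n\geq0$ solves
$$\nu+\arctan(\nu\tan\theta_1)+\arctan(\nu\tan\theta_2)=n\pi. \tag{18}$$
A term with $\theta_i=\pi/2$ is read as $\pi/2$. The left-hand side is increasing and concave in $\nu\geq0$. So $\nu_n$ and $\nu_n^2$ are convex in $n$. Thus $\mu_n$ is concave in $n$, which gives (15).

In case (b), note that (15) is an equality for $n=1$ and $n=N+1$. This settles $N=1$. For $2\leq n\leq N$, (2) gives
$$\mu_n+\mu_{N+2-n}-\mu_1-\mu_{N+1}=\frac{2\pi^2}{\ell^2}(n-1)(N+1-n)+O(1),$$
which is positive for large $N$. Since Theorem 3.2 also covers lower orders, $\delta^\star$ is finite for every $N$.

In case (c), (2) and (7) show that (16) holds for all large $\alpha$. ∎

**Remark 2.** The equality can fail outside these cases. Fix $h$ and $T$, and take $p=1$ and $\theta_1=\theta_2=0$. A smooth potential can move finitely many Dirichlet eigenvalues to any positions that keep their order (Pöschel & Trubowitz, 1987). So we may arrange
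$$(\mu_1,\mu_2,\mu_3)=(4\varepsilon,-3\varepsilon,-4\varepsilon),\qquad \mu_n=-n^2\pi^2\quad(n\geq4),$$
for which $\delta_2=0$. Let $D(s)=(1+s)^2\prod_{n\geq4}(1+s/(n^2\pi^2))$. A controller of order 2 with $B=0$, $\kappa=0$ and $d=(1+s)^2$ can make $\chi(\varepsilon\zeta)$ proportional to
$$(\zeta^2-16)(\zeta+3)D(\varepsilon\zeta)+(19\zeta+49)e^{-h\varepsilon\zeta}.$$
As $\varepsilon\to0$, this tends locally uniformly to $(\zeta+1)^3$. Its zeros in $\operatorname{Re}\zeta\geq-1/2$ stay bounded, since $|D(\varepsilon\zeta)|\geq1/2$ there. So there are none for small $\varepsilon$, and the rate $\varepsilon/2>\delta_2$ is achieved.

## 4. Case of a memory longer than twice the delay

### 4.1. Control strategy

Let $T>2h$, and fix any real $\mu_0$ that is not an eigenvalue. We replace the observer by a scalar filter:
$$\dot\xi(t)=\mu_0\xi(t)+y(t),\qquad u(t)=k\xi(t)+\int_0^T\kappa(\tau)u(t-\tau)\,d\tau. \tag{19}$$
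Then $\chi=(s-\mu_0)\Delta(1-\hat\kappa)-ke^{-hs}$.

### 4.2. Model for stability analysis

Let $\delta$ be the desired rate. Increasing it slightly, we assume that $\mu_n+\delta\neq0$ for all $n\geq0$. Relabel these numbers as $\sigma_1>\sigma_2>\cdots$. By (2),
$$ci^2\leq|\sigma_i|\leq Ci^2,\qquad \sigma_i-\sigma_j\geq c(j^2-i^2)\quad(j>i). \tag{20}$$
Define
$$\Lambda(s)=\prod_{i\geq1}\Big(1-\frac s{\sigma_i}\Big),\qquad \Lambda_n(s)=\prod_{i\leq n}\Big(1-\frac s{\sigma_i}\Big),\qquad Q_n=\frac\Lambda{\Lambda_n}.$$
We only consider $n$ large enough that $\sigma_n<0$. By (8), $\Lambda(s)$ is a constant multiple of $(s-\delta-\mu_0)\Delta(s-\delta)$. By (7), the residues $\varrho_i=1/\Lambda'(\sigma_i)$ are bounded.

**Lemma 4.1.**

1. *For $i\leq n$, we have $e^{-Ci}\leq Q_n(\sigma_i)\leq C$, with $C$ independent of $i$ and $n$.*
2. *The function $1/\Lambda$ is the Laplace transform of a continuous function $g$ on $[0,\infty)$, and $g(t)=\sum_i\varrho_ie^{\sigma_it}$ for $t>0$.*
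3. *For each $\tau>0$ there are real $f_i\in L^1(0,\tau)$ with $\hat f_i(\sigma_j)=\delta_{ij}$ and $\|f_i\|_{L^1}\leq Ce^{-ci^2}$.*

*Proof.* If $\sigma_i>0$, then $1\leq Q_n(\sigma_i)\leq C$. If $\sigma_i<0$, then (20) and the product formula for $\sinh$ give
$$1\leq\frac1{Q_n(\sigma_i)}=\prod_{j>n}\Big(1+\frac{|\sigma_i|}{\sigma_i-\sigma_j}\Big)\leq\prod_{l\geq1}\Big(1+\frac{Ci^2}{l^2}\Big)\leq e^{C'i}.$$

The function $g$ exists because $1/\Lambda$ decays faster than any power in right half-planes. On the line $\operatorname{Re}s=|\sigma_1|+1$, the modulus $|\Lambda_n|$ increases with $n$. Dominated convergence in the inversion integral gives
$$g(t)=\lim_{n\to\infty}\sum_{i\leq n}\varrho_iQ_n(\sigma_i)e^{\sigma_it}.$$
Since $Q_n(\sigma_i)\to1$ for each $i$, item 2 follows from item 1.

For item 3 we use the following theorem of Fattorini and Russell (1974). Let $0<\lambda_1<\lambda_2<\cdots$ satisfy $\inf(\lambda_{i+1}-\lambda_i)>0$ and $\sum1/\lambda_i<\infty$. Then there are real $e_i\in L^2(0,\tau)$ with $\int_0^\tau e_i(t)e^{-\lambda_jt}dt=\delta_{ij}$ and $\|e_i\|_{L^2}=O(e^{\epsilon\lambda_i})$ for every $\epsilon>0$. Apply it to $\lambda_i=\sigma_1+1-\sigma_i$ with $\epsilon=\tau/2$, and take
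$$f_i(t)=e^{-\lambda_i\tau}e^{(\sigma_1+1)t}e_i(\tau-t).$$
These functions have the required properties. ∎

### 4.3. Main stability result

**Theorem 4.2.** *Let $h>0$ and $T>2h$. For every $\delta\in\mathbb R$ there exist $k\in\mathbb R$ and $\kappa\in\mathcal C_c^\infty(0,T)$ such that (19) achieves the rate $\delta$. In particular, $\delta^\star(1,h,T)=+\infty$.*

*Proof.* It suffices to find $V\in\mathcal W_T$ with $V(\infty)\neq0$ such that $\Lambda V+e^{-hs}$ has no zero in $\mathbb C_+$. Indeed, with $1-\hat\kappa(s-\delta)=V(s)/V(\infty)$ and a suitable $k$, this function is a constant multiple of $\chi(s-\delta)$, and Lemma 2.1 applies. Constants below do not depend on $n$.

**Step 1: a zero-free approximation of the delay.** Choose $T_1\in(2h,T)$, and let
$$\omega=1-\frac{2h}{T_1}\in(0,1),\qquad \varphi=\omega+(1-\omega)m.$$
This is where $T>2h$ is used. On $\mathbb C_+$, the function $s\varphi(s)=\omega s+(1-\omega)(1-e^{-s})$ has positive real part unless $e^{-s}=1$. At those points $\varphi$ equals $\omega$ or $1$. Since $\varphi(\infty)=\omega$, we get $|\varphi|\geq c$ on $\mathbb C_+$.

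Moreover, $\varphi$ is the Laplace transform of a probability measure on $[0,1]$ with mean $h/T_1$. So $F_n(s)=\varphi(T_1s/n)^n\in\mathcal W_{T_1}$ satisfies
$$|F_n|\geq c^n\ \text{ on }\mathbb C_+,\qquad F_n(\sigma)\geq e^{-h\sigma},\qquad \lim_{n\to\infty}F_n(\sigma)=e^{-h\sigma}\quad(\sigma\in\mathbb R). \tag{21}$$
The middle inequality is Jensen's.

**Step 2: matching $n$ residues.** For $i\leq n$, set
$$\gamma_{n,i}=\frac{e^{-h\sigma_i}}{F_n(\sigma_i)\,(1+\sigma_i/n^4)^n\,Q_n(\sigma_i)}.$$
By (20), $(1+\sigma_i/n^4)^n\to1$ uniformly in $i\leq n$. By (21) and Lemma 4.1, we have $0<\gamma_{n,i}\leq2e^{Ci}$ for large $n$, and $\gamma_{n,i}\to1$ for each fixed $i$.

Take the $f_i$ of Lemma 4.1 with $\tau=T-T_1$, and let
$$Y_n=1+\sum_{i\leq n}(\gamma_{n,i}-1)\hat f_i\in\mathcal W_{T-T_1}.$$
Then $Y_n(\sigma_i)=\gamma_{n,i}$ for $i\leq n$. By dominated convergence, $\sum_{i\leq n}|\gamma_{n,i}-1|\,\|f_i\|_{L^1}\to0$. So $|Y_n|\geq1/2$ on $\mathbb C_+$ for large $n$.

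The function
$$X_n(s)=F_n(s)Y_n(s)\frac{(1+s/n^4)^n}{\Lambda_n(s)}$$
has residue $\varrho_ie^{-h\sigma_i}$ at $\sigma_i$ for $i\leq n$, and a nonzero limit as $s\to+\infty$. Put
$$G_n(s)=\sum_{i\leq n}\frac{\varrho_ie^{-h\sigma_i}}{s-\sigma_i}.$$
Expanding the rational factor of $X_n$ in partial fractions and using (1), we get $X_n-G_n\in\mathcal W_T$.

**Step 3: the remaining modes.** Let
$$Z_n(s)=\int_T^\infty\sum_{i>n}\varrho_ie^{\sigma_i(t-h)}e^{-st}\,dt.$$
Since $T>h$, (20) gives $|Z_n|\leq Ce^{-cn^2}$ on $\mathbb C_+$. By Lemma 4.1, $e^{-hs}/\Lambda-G_n-Z_n$ is the Laplace transform of a bounded function supported in $[0,T]$. Hence
$$V=X_n+Z_n-\frac{e^{-hs}}\Lambda$$
belongs to $\mathcal W_T$, and $V(\infty)\neq0$.

With $\Pi(s)=\prod_{\sigma_i>0}(s-\sigma_i)/(s+\sigma_i)$, we have
$$\Lambda V+e^{-hs}=\frac\Lambda\Pi\,\big(\Pi X_n+\Pi Z_n\big).$$
The factor $\Lambda/\Pi$ has no zero in $\mathbb C_+$. For large $n$ we have $|\sigma_i|\leq n^4$ for all $i\leq n$. So, on $\mathbb C_+$,
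$$|\Pi X_n|=|F_nY_n|\prod_{i\leq n}\frac{|\sigma_i|}{n^4}\,\frac{|s+n^4|}{\big|s+|\sigma_i|\big|}\geq\frac{c^n}{2n^{4n}}.$$
For large $n$ this exceeds $Ce^{-cn^2}\geq|\Pi Z_n|$. Thus $\Lambda V+e^{-hs}$ has no zero in $\mathbb C_+$. ∎

## 5. Numerical examples

The values below come from the eigenvalues alone; no simulation is involved.

Lhachemi and Prieur (2021b) consider $p=1$, $q=-5$, $\theta_1=\pi/5$, $\theta_2=0$ and $h=2$. They certify the rate $0.5$ with $N=3$ for the Dirichlet measurement and $N=15$ for the Neumann measurement. Equation (18) gives
$$\mu_1\approx0.41,\qquad\mu_2\approx-19.82,\qquad\mu_3\approx-59.38,\qquad\mu_4\approx-118.63.$$
By Corollary 3.3, the suprema of the rates for $N=1,2,3$ are about $9.7$, $29.5$ and $59.1$. This holds for both measurements, every $h>0$, and every $T\in[h,2h]$.

Next take $z_t=z_{xx}+\lambda z$ with Dirichlet boundary conditions and Neumann measurement. For $h\leq T\leq2h$, an exponentially stabilizing controller of order $N$ exists if and only if
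$$\lambda<\frac{\pi^2}2\big(1+(N+1)^2\big).$$
For $\lambda=30$ there is one unstable mode, yet the least order is two. As $\lambda\to\infty$, the least order is asymptotic to $\sqrt2$ times the number of unstable modes. For $T>2h$ it is one, whatever $\lambda$ is.

## 6. Extension to input and output delays

Suppose now that $\mathcal B_2z(t,\cdot)=u(t-h_i)$ and $y(t)=\mathcal Cz(t-h_o,\cdot)$, with $h_i,h_o>0$. The shifted state $z(t+h_i,\cdot)$ solves (3) with $h=h_i+h_o$. The characteristic function is again (9), so Theorem 3.2 holds unchanged.

For the stability results, start the controller from rest and let $z_0\in H^1(0,1)$ satisfy the homogeneous Dirichlet conditions, if any. The plant evolves freely on $[0,h_i]$. By the parabolic estimate in the Appendix, $\sup_{t\leq h_i}\|z(t,\cdot)\|_{H^1}$ and $\|y\|_{L^2(0,h)}$ are bounded by $C(\|z_0\|_{H^1}+\|y_0\|_{L^2})$. Applying (5) to the shifted state, the controllers of Theorems 3.1 and 4.2 give
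$$\|z(t,\cdot)\|_{H^1}+|\xi(t)|+|u(t)|\leq Ce^{-\delta t}\big(\|z_0\|_{H^1}+\|y_0\|_{L^2}\big).$$

## 7. Conclusion

With a free predictor kernel, a measurement delay does not force a large observer: $N$ modes give every rate below $-(\mu_1+\mu_{N+1})/2$. For memories up to twice the delay, this value is optimal in the cases of Corollary 3.3, which include all plants with constant coefficients. With any longer memory, one filter state gives every rate.

Two questions remain open. One is the exact optimum outside the cases of Corollary 3.3. The other is the least size of the kernel as $\delta$ approaches $\delta_N$, or as $T$ decreases to $2h$.

## Appendix. Well-posedness and proof of Lemma 2.1

**Well-posedness.** On $[0,h]$ the output is a given $L^2$ function. After integration of its first equation, (4) is a linear Volterra system with bounded kernel. Its unique solution has $\xi\in H^1(0,h)$. It also has $u\in H^1(0,h)$, because $\kappa\in\mathcal C^1$.

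The initial value of $w$ lies in the form domain of $\mathcal A$. The standard parabolic estimate for (6) then gives
$$w\in H^1(0,h;L^2)\cap L^2(0,h;H^2)\subset\mathcal C^0([0,h];H^1),$$
with norms bounded by those of the data. In particular $y\in L^2(h,2h)$. Repeating this step yields a unique global solution, which grows at most exponentially in these norms.

**Item 1.** If $\chi(s)=0$, the matrix in (9) has a nonzero null vector $(\xi_0,\omega)$. Then
$$z=\omega\psi(\cdot,s)e^{st},\qquad \xi=\xi_0e^{st},\qquad u=\omega\Delta(s)e^{st}$$
is a nonzero solution. Applying (5) to its real and imaginary parts gives $\operatorname{Re}s\leq-\delta$.

**Item 2.** Multiply a solution by a smooth function of time that equals $0$ for $t\leq1/2$ and $1$ for $t\geq1$. The product, still written $(z,\xi,u)$, has zero initial data. It solves the PDE and the two equations of (4) with additional source terms
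$$g_1\in L^2(0,\infty;L^2),\qquad g_2\in L^2(0,\infty),\qquad g_3\in H^1(0,\infty).$$
These terms are supported in $[1/2,T+1]$, and their norms are bounded by those of the original data.

For large $\operatorname{Re}s$, we have $\hat z=\omega(s)\psi(\cdot,s)+\psi_1(\cdot,s)$. Here $\omega=\mathcal C\hat z$, and $\psi_1$ solves the transformed inhomogeneous equation with zero Cauchy data at $x=0$. The function $\psi_1$ is entire in $s$ with values in $H^2$, and $\hat u=\Delta\omega+\mathcal B_2\psi_1$. So $(\hat\xi,\omega)$ solves a linear system with the matrix in (9) and an entire right-hand side. Hence $\hat z,\hat\xi,\hat u$ extend holomorphically to $\operatorname{Re}s\geq-\delta$. On compact subsets they are bounded by the norms of the $g_j$.

For large $|s|$ in this half-plane, self-adjointness of $\mathcal A$ gives
$$|s|\,\|(s-\mathcal A)^{-1}f\|_{L^2}+\|(s-\mathcal A)^{-1}f\|_{H^2}\leq C\|f\|_{L^2}.$$
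Since $\omega=\hat u/\Delta+\mathcal C(s-\mathcal A)^{-1}\hat g_1$, we get $|\omega|\leq C(|\hat u|+\|\hat g_1\|_{L^2})$. Now use the transforms of (4), in which $\hat\kappa\to0$, and then that of (6). They give
$$|s|\big(|\hat\xi|+|\hat u|+\|\hat w\|_{L^2}\big)+\|\hat w\|_{H^2}\leq C\big(\|\hat g_1\|_{L^2}+|\hat g_2|+|s\hat g_3|\big).$$
By the Paley-Wiener theorem,
$$e^{\delta t}(\xi,u)\in H^1(0,\infty),\qquad e^{\delta t}w\in H^1(0,\infty;L^2)\cap L^2(0,\infty;H^2),$$
with norms bounded by those of the data. This gives (5) for $t\geq1$. The well-posedness estimate covers $t\leq1$.

**Item 3.** If $\chi$ has no zero in $\operatorname{Re}s\geq-\delta$, then $\Delta d/\chi$ is bounded there, because $J\to1$. Replacing $\kappa$ by $\kappa+\kappa_1$ multiplies $\chi$ by $1-\hat\kappa_1\Delta d/\chi$. This factor has no zero in the half-plane when $\|\kappa_1\|_{L^1}$ is small. ∎
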